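# Necessary conditions for multiobjective optimal control problems with nonregular preferences: two objectives versus three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kien, Wong and Yao obtained Euler–Lagrange conditions for multiobjective problems with free end-times, in which the weight vector is a limiting normal to the level set of the preference. They assume that the preference is regular at the optimal value. We determine how far this assumption can be removed for preferences given by a continuous utility without local extrema. We keep their hypotheses on the data, take a nondegenerate time interval, and impose their end-time bounds on both sides of each end-time. With two objectives, the conditions hold without regularity unless the optimal value lies on one of countably many Lipschitz curves, which depend only on the utility. The set of failure can have infinite length. With $m\ge3$ objectives, we construct a utility for which every value outside a set of Hausdorff dimension $m-1$ is a locally optimal value of a linear problem that violates the conditions. This dimension cannot be lowered.

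**Keywords:** multiobjective optimal control, free end-time, nonregular preference, limiting normal cone, rectifiability, counterexample.

## 1 Introduction

In multiobjective optimal control, the preference enters the necessary conditions through a weight vector, which is required to be normal to the set of preferred values. Given a preference $\prec$ in $R^m$, consider the problem

$$(P)\qquad \text{Minimize } g(a,x(a),b,x(b))$$

over processes $\pi=([a,b],x)$, $x\in W^{1,1}([a,b],R^n)$, such that

$$\dot x(t)\in F(t,x(t))\ \text{ a.e.},\qquad e(\pi):=(a,x(a),b,x(b))\in C.$$

Let $S$ be the set of these feasible processes and put $G=g\circ e$. Arcs are extended to $R$ by their endpoint values, and $S$ carries the metric

$$d(\pi,\pi')=|a-a'|+|b-b'|+|x(a)-x'(a')|+\|\dot x-\dot x'\|_{L^1(R)}.$$

A process $\pi_*\in S$ is a *local solution* if no $\pi\in S$ near $\pi_*$ satisfies $G(\pi)\prec G(\pi_*)$.

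Let $\overline{\mathcal L}[r]$ be the closure of $\{s:s\prec r\}$. Following Zhu [11], the preference is *regular* at $r$ if

$$\operatorname{Limsup}_{s,\theta\to r}N_{\overline{\mathcal L}[s]}(\theta)\subset N_{\overline{\mathcal L}[r]}(r).\tag{1}$$

Zhu derived Hamiltonian conditions on a fixed interval under this assumption. Kien, Wong and Yao [6, Theorem 4.1] treated (P) with measurable time dependence. For a closed preference that is regular at $r=G(\pi_*)$, they obtained Euler–Lagrange conditions with a unit weight $w\in N_{\overline{\mathcal L}[r]}(r)$.

Two ways of avoiding (1) are known. The first enlarges the cone in the conclusion to a cone of the type on the left of (1). See Bellaassali and Jourani [2], Mordukhovich, Treiman and Zhu [8], and the remark after Theorem 4.1 in [6]. The more recent extremal principle of Cuong, Kruger and Thao [3] likewise yields normals to perturbed sets. The second way, used by Bao and Mordukhovich [1] in set-valued optimization, keeps the original cone. It assumes instead that suitable small translations move $\overline{\mathcal L}[r]$ locally into the preferred set.

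We ask at how many values $r$ the original conclusion can fail when neither assumption is made. Throughout,

$$r\prec s\iff u(r)<u(s),$$

where the utility satisfies

(U) $u:R^m\to R$ is continuous and has no local minimum or maximum, strict or not.

Such a preference and its reverse are both closed in the sense of [6]. Let $\mathcal E(u)$ be the set of optimal values at which the conclusion fails for some problem (Definition 2.1). Failure at a single point is easy to arrange with the standard saddle $u(r)=|r_1|-|r_2|$ (compare [2]). We know of no published estimate of the size of $\mathcal E(u)$. Under (U) and the hypotheses (H1)–(H4) below, we prove the following.

- If $m=2$, then $\mathcal E(u)$ is covered by countably many Lipschitz curves (Theorem 3.1), and it can have infinite length (Example 3.2). In that example there is a set of positive area on which (1) fails, the translation condition fails, and the enlarged cone is the whole plane. The theorem still gives the original conclusion at almost every point of that set.
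- If $m\ge3$, then $\mathcal E(u)$ can have full Lebesgue measure. The least possible Hausdorff dimension of its complement is exactly $m-1$ (Theorem 4.1).
- The values at which the conclusion fails for a *strict* local solution form a null set for every $m$ (Proposition 4.4).

Section 2 translates the absence of multipliers into a geometric property of $u$. Section 3 shows that in the plane this property, if it holds at too many points, forces a local extremum. Section 4 contains the construction for three or more objectives.

## 2 Preliminaries and auxiliary results

We write $B$ for the closed unit ball and $\Sigma$ for the unit sphere of $R^m$. The symbols $N$ and $\partial$ denote the limiting normal cone and subdifferential, and we use their standard calculus [7]. The Ekeland principle [5] is used in the following form. If $f$ is lower semicontinuous and bounded below on a complete metric space, then for each $x$ and $\sigma>0$ there is an $x'$ that minimizes $f+\sigma d(\cdot,x')$ and satisfies $f(x')+\sigma d(x,x')\le f(x)$.

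Fix $\pi_*=([a_*,b_*],x_*)\in S$. The hypotheses involve constants $\delta,c_0,k_0>0$, $\beta\ge0$ and a nonnegative $k_F\in L^1[a_*,b_*]$.

(H1) $a_*<b_*$, the set $C$ is closed, and $g$ is Lipschitz near $e(\pi_*)$.

(H2) $F$ is Lebesgue$\times$Borel measurable, its values are nonempty, and each $F(t,\cdot)$ has closed graph.

(H3) For a.e. $t\in[a_*,b_*]$, all $\ell\ge0$ and all $x,x'\in x_*(t)+\delta B$,
$$F(t,x')\cap(\dot x_*(t)+\ell B)\subset F(t,x)+(k_F(t)+\beta\ell)|x-x'|B.$$

(H4) For $t_*\in\{a_*,b_*\}$, a.e. $t\in[t_*-\delta,t_*+\delta]$ and all $x,x'\in x_*(t_*)+\delta B$,
$$F(t,x)\subset c_0B,\qquad F(t,x')\subset F(t,x)+k_0|x-x'|B.$$

In [6], (H4) is stated only on the outer side of each end-time. We use both sides.

Put $H(t,x,p)=\sup_{v\in F(t,x)}\langle p,v\rangle$. Let $\operatorname{ess}_{t\to\tau}f(t)$ be the closed interval between the essential lower and upper limits of $f$ at $\tau$. A vector $w\in\Sigma$ is a *weight* for $\pi_*$ if there are $p\in W^{1,1}$, $\lambda\ge0$ and $\xi,\eta\in R$ such that

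- (i) $\lambda+\|p\|_\infty=1$;
- (ii) $\dot p(t)\in\operatorname{co}\{\alpha:(\alpha,p(t))\in N_{\operatorname{Gph}F(t,\cdot)}(x_*(t),\dot x_*(t))\}$ a.e.;
- (iii) $(-\xi,p(a_*),\eta,-p(b_*))\in\lambda\partial\langle w,g\rangle(e(\pi_*))+N_C(e(\pi_*))$;
- (iv) $\langle p(t),\dot x_*(t)\rangle=H(t,x_*(t),p(t))$ a.e.;
- (v) $\xi\in\operatorname{ess}_{t\to a_*}H(t,x_*(a_*),p(a_*))$ and $\eta\in\operatorname{ess}_{t\to b_*}H(t,x_*(b_*),p(b_*))$.

These are the conditions of [6, Theorem 4.1]. The only optimality theorem we quote is the scalar one of Vinter [10, Theorem 8.4.1]: *if $m=1$, (H1)–(H4) hold and $\pi_*$ locally minimizes $G$ on $S$, then $w=1$ is a weight for $\pi_*$.*

Put $K_c=\{u\le c\}$. By (U), $\overline{\mathcal L}[r]=K_{u(r)}$, and $r$ is a boundary point of this set. In particular $N_{K_{u(r)}}(r)\ne\{0\}$.

**Definition 2.1** *A point $r$ is exceptional, written $r\in\mathcal E(u)$, if some problem (P), in some state dimension, has a local solution $\pi_*$ that satisfies (H1)–(H4) and $G(\pi_*)=r$, and has no weight in $N_{K_{u(r)}}(r)$.*

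All our examples use the following test.

**Lemma 2.2** *Let $V\subset R^m$ be a linear subspace. Suppose that $u\ge u(r)$ on $r+V$ near $r$, and that $N_{K_{u(r)}}(r)\cap V^\perp=\{0\}$. Then $r\in\mathcal E(u)$.*

**Proof.** Take $n=m$, $g=x(b)$, $F\equiv V\cap B$ and $C=R\times\{r\}\times R\times R^m$. The arc $x_*\equiv r$ on $[0,1]$ is a local solution. If $w$ is a weight, then (ii) and (iii) give $p\equiv-\lambda w$, and (i) gives $\lambda>0$. By (iv), $w\in V^\perp$. $\square$

We now turn to general problems. The map $\pi\mapsto(a,b,x(a),\dot x)$ identifies $S$ with a closed subset of $R^{n+2}\times L^1(R,R^n)$, so $S$ is complete. The uniform distance between extended arcs is at most $d$, so $G$ is Lipschitz near $\pi_*$. The next lemma is a limiting argument of the kind used in [6] and [10].

**Lemma 2.3** *Assume (H1)–(H4). Let $\pi_k\to\pi_*$ in $S$, $w_k\to w$ in $\Sigma$ and $\epsilon_k\downarrow0$. If $\pi_k$ locally minimizes $\langle w_k,G\rangle+\epsilon_kd(\cdot,\pi_k)$ on $S$, then $w$ is a weight for $\pi_*$.*

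**Proof.** Let $k$ be large. By (H4), $|\dot x_k|\le c_0$ a.e. on fixed neighborhoods of $a_*$ and $b_*$. Hence, for $\pi$ near $\pi_k$,
$$d(\pi,\pi_k)\le(1+c_0)(|a-a_k|+|b-b_k|)+|x(a)-x_k(a_k)|+y(b),$$
where $y(a)=0$ and $\dot y=|\dot x-\dot x_k|$. Replace $d$ in the cost by this majorant. Then $(x_k,0)$ is a local minimizer of a scalar problem with dynamics
$$F_k(t,x,y)=\{(v,|v-\dot x_k(t)|):v\in F(t,x)\}.$$

Extend $k_F$ by zero and put $h_k=k_0+k_F+\beta|\dot x_k-\dot x_*|$. Along $x_k$, the map $F$ satisfies (H3) with $h_k$ in place of $k_F$ and a smaller $\delta$. So the new problem satisfies (H1)–(H4), with $2h_k$ and $2\beta$ in (H3).

Apply the scalar theorem. The costate of $y$ is the constant $-\lambda_k\epsilon_k$, so we may normalize the multipliers by $\lambda_k+\|p_k\|_\infty=1$. Using the sum rule, we obtain for a.e. $t\in[a_k,b_k]$

$$\dot p_k(t)\in\operatorname{co}\{\alpha:(\alpha,p')\in N_{\operatorname{Gph}F(t,\cdot)}(x_k(t),\dot x_k(t))\text{ for some }p'\in p_k(t)+\epsilon_kB\},\tag{2}$$

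$$\langle p_k(t),v-\dot x_k(t)\rangle\le\epsilon_k|v-\dot x_k(t)|\quad\text{for all }v\in F(t,x_k(t)).\tag{3}$$

Since the Lipschitz constant of $\langle w_k-w,g\rangle$ tends to zero, we also have

$$(-\xi_k,p_k(a_k),\eta_k,-p_k(b_k))\in\lambda_k\partial\langle w,g\rangle(e(\pi_k))+N_C(e(\pi_k))+o(1)B.\tag{4}$$

Finally, $\xi_k$ is within $2c_0\epsilon_k$ of $\operatorname{ess}_{t\to a_k}H(t,x_k(a_k),p_k(a_k))$, and the same holds for $\eta_k$ at $b_k$.

By (H3), the normals in (2) satisfy $|\alpha|\le h_k(t)|p'|$. Thus $|\dot p_k|\le2h_k$, and $h_k$ converges in $L^1$ on bounded intervals. Along a subsequence, $p_k\to p$ uniformly, $\dot p_k\to\dot p$ weakly in $L^1$, $\dot x_k\to\dot x_*$ a.e., and $(\lambda_k,\xi_k,\eta_k)\to(\lambda,\xi,\eta)$. This gives (i), and (4) gives (iii).

For a.e. $t$, the sets under the convex hull in (2) are uniformly bounded, and their upper limit lies in the compact set under the convex hull in (ii). Mazur's lemma gives (ii). By (H3), each $v\in F(t,x_*(t))$ is a limit of points of $F(t,x_k(t))$, so (3) gives (iv).

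By (H4), $H(t,\cdot,\cdot)$ is Lipschitz near $(x_*(a_*),p(a_*))$, uniformly for a.e. $t$ near $a_*$. Every open neighborhood of $a_*$ is eventually a neighborhood of $a_k$. This gives the first part of (v), and the second part is identical. $\square$

It is convenient to describe the feasible set and the level sets in the same terms.

**Definition 2.4** *Let $X$ be a complete metric space, $D\subset\Sigma$ and $0<\kappa<1$. A 1-Lipschitz map $\Phi:X\to R^m$ is $(D,\kappa)$-mobile at $x_0$ if, whenever $d(x,x_0)<\kappa$ and $w\in D$, there are points $x'$ arbitrarily near $x$ with*
$$\langle w,\Phi(x')-\Phi(x)\rangle>\kappa\,d(x,x').$$
*A $w$-path from $q$ is a 1-Lipschitz map $\gamma:[0,\kappa/3]\to R^m$ with $\gamma(0)=q$ and $\langle w,\gamma(t')-\gamma(t)\rangle\ge\kappa(t'-t)$ for $t\le t'$.*

Both parts of the next lemma are standard uses of the Ekeland principle. Part (a) follows the construction of descent curves in [4], and part (b) is the argument behind the extremal principle [7].

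**Lemma 2.5** *Let $\Phi:X\to R^m$ be $(P,\kappa)$-mobile at $x_0$.*

(a) *Let $Z$ be the closure of $\Phi(\{x:d(x,x_0)\le\kappa/3\})$ and let $w\in P$. There is a $w$-path from $\Phi(x_0)$ in $Z$. From every point of $Z$ there is a $w$-path in $\overline{\Phi(X)}$.*

(b) *Let $\Psi:Y\to R^m$ be $(Q,\kappa)$-mobile at $y_0$, where $P\cup(-Q)=\Sigma$. Suppose that $d(x,x_0)\le\kappa/3$, $d(y,y_0)\le\kappa/3$ and $\Delta:=|\Phi(x)-\Psi(y)|\le\kappa^2/6$. Then there are $x',y'$ with $\Phi(x')=\Psi(y')$ and $d(x,x')+d(y,y')\le2\Delta/\kappa$.*

**Proof.** (a) Let $d(x,x_0)+h<\kappa$. Apply the Ekeland principle with $\sigma=\kappa$ to $-\langle w,\Phi\rangle$ on the closed ball of radius $h$ about $x$. By mobility, the resulting point $x'$ has $d(x,x')=h$. Hence $\langle w,\Phi(x')-\Phi(x)\rangle\ge\kappa h$.

Make $j$ such steps with $h=\kappa/(3j)$ and interpolate the images linearly. For the first assertion, start at $x_0$. For the second, start at points within $\kappa/3$ of $x_0$ whose images tend to the given point as $j\to\infty$. A uniformly convergent subsequence of the polygons gives the path.

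(b) Apply the Ekeland principle with $\sigma=\kappa/2$ to $f=|\Phi-\Psi|$ on $X\times Y$ with the sum metric. The resulting pair $(x',y')$ satisfies the distance estimate, so $d(x',x_0)<\kappa$ and $d(y',y_0)<\kappa$. If $f(x',y')>0$, put $w=(\Psi(y')-\Phi(x'))/f(x',y')$. Either $w\in P$ or $-w\in Q$. Accordingly, $x'$ or $y'$ can be moved by arbitrarily small distances $h>0$ so that $f$ decreases by at least $\kappa h-o(h)$. This contradicts the choice of $(x',y')$. $\square$

Let $P,Q\subset\Sigma$ be compact sets with $P\cup(-Q)=\Sigma$. Denote by $M(c,P,Q,\kappa)$ the set of points $r$ with $u(r)=c$ such that

(M1) the inclusion $K_c\to R^m$ is $(P,\kappa)$-mobile at $r$;

(M2) some map $\Psi:Y\to\{u\ge c\}$ is $(Q,\kappa)$-mobile at a point $y_0$ with $\Psi(y_0)=r$.

**Lemma 2.6** *The set $\mathcal E(u)$ is covered by countably many sets $M(c,P,Q,\kappa)$.*

**Proof.** Let $r$ and $\pi_*$ be as in Definition 2.1. Put $c=u(r)$ and $\Gamma=N_{K_c}(r)\cap\Sigma$. The set $\Gamma$ is nonempty and compact, and it contains no weight. By Lemma 2.3 there is $\epsilon>0$ with the following property: if $w\in\Sigma$, $\operatorname{dist}(w,\Gamma)\le\epsilon$ and $d(\pi,\pi_*)\le\epsilon$, then $\pi$ does not locally minimize $\langle w,G\rangle+\epsilon d(\cdot,\pi)$.

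Fix a countable base of $\Sigma$. Choose a finite union $O$ of its members that contains $\Gamma$ and lies within $\epsilon$ of $\Gamma$. Put $P=\Sigma\setminus O$ and $Q=-\overline O$. Let $Y$ be a small closed ball about $\pi_*$ in $S$, with the metric rescaled so that $G$ is 1-Lipschitz. Optimality gives $G(Y)\subset\{u\ge c\}$. Thus (M2) holds with $\Psi=G$ for all small $\kappa$.

If (M1) failed for arbitrarily small $\kappa$, there would be $\theta_k\to r$ in $K_c$ and $w_k\in P$ with $w_k\in N_{K_c}(\theta_k)+o(1)B$. A cluster point of $(w_k)$ would lie in $P\cap\Gamma=\emptyset$. So $r\in M(c,P,Q,\kappa)$ for a rational $\kappa$, and only countably many triples $(P,Q,\kappa)$ occur.

Finally, let $r\in M(c,P,Q,\kappa)$ and $r'\in M(c',P,Q,\kappa)$ with $|r-r'|\le\kappa^2/6$. By Lemma 2.5(b), $K_c$ meets $\{u\ge c'\}$. Hence $c'\le c$, and by symmetry $c'=c$. So each triple occurs with countably many $c$. $\square$

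This reduction does not bound the measure of $\mathcal E(u)$. A single set $\{u=c\}$ can have positive measure, even in the plane.

## 3 The case of two objectives

From now on, $x,y,z$ denote coordinates in the space of objectives. A *Lipschitz curve* in $R^2$ is a rotated graph of a Lipschitz function $R\to R$.

**Theorem 3.1** *Let $m=2$ and assume (U). Then $\mathcal E(u)$ is covered by countably many Lipschitz curves. Thus, if $r$ lies on none of these curves, every local solution of every problem (P) that satisfies (H1)–(H4) and has value $r$ fulfills (i)–(v) with a unit vector $w\in N_{\overline{\mathcal L}[r]}(r)$.*

**Proof.** By Lemma 2.6 it suffices to cover one set $M=M(c,P,Q,\kappa)$.

*Step 1. Reduction to one direction.* The closed sets $P$ and $-Q$ cover the circle. Either one of them is empty, or they share a point $w$, and then $-w$ belongs to one of them. So $P$ or $Q$ contains a pair of opposite vectors. Put
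$$(v,D)=\begin{cases}(u-c,\;Q)&\text{if $Q$ contains a pair of opposite vectors},\\ (c-u,\;P)&\text{otherwise.}\end{cases}$$
After a rotation, $(\pm1,0)\in D$. In both cases $v$ has no local extrema, and each point of $M$ is the image of the base point under a $(D,\kappa)$-mobile map into $\{v\ge0\}$.

We claim that there are no points $r\in M$ and $r_j\in M\setminus\{r\}$ with
$$r_j\to r,\qquad\frac{r_j-r}{|r_j-r|}\to(0,1).\tag{5}$$

The theorem follows from this by a classical argument on contingents [9, Chapter IX]. Let $M_l$ consist of those $(x,y)\in M$ for which no $(x',y')\in M$ at distance less than $1/l$ satisfies $y'-y>l|x'-x|$. The claim gives $M=\bigcup_lM_l$. A subset of $M_l$ of diameter less than $1/l$ is the graph of an $l$-Lipschitz function, which extends to $R$.

Suppose then that (5) holds. We may take $r=0$ and write $r_j=(x_j,y_j)$.

*Step 2. Graphs in $\{v\ge0\}$.* By Lemma 2.5(a), there are a $(1,0)$-path and a $(-1,0)$-path from $r_j$. Their union is the graph of a $\kappa^{-1}$-Lipschitz function $\alpha_j$. For large $j$ it is defined on $[-\rho,\rho]$, where $\rho=\kappa^2/6$. This graph lies in $\{v\ge0\}$, and from each of its points there is a $w$-path in $\{v\ge0\}$ for every $w\in D$.

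Passing to a subsequence, we may assume that $\alpha_j\to\alpha$ uniformly on $[-\rho,\rho]$, that $|x_j|\le\kappa y_j/4$, and that $0<y_{j+1}\le y_j/4$. For $i\ne j$,
$$|\alpha_i(x_j)-y_i|\le(y_i+y_j)/4<|y_i-y_j|.$$
Hence, for $j\ge2$, the point $r_j$ belongs to the open set
$$\Omega_j=\{(x,y):|x|<\rho,\ \alpha_{j+1}(x)<y<\min_{i<j}\alpha_i(x)\}.$$

*Step 3. Long paths in $\{v<0\}$.* We have $v(r_j)=0$, and $r_j$ is not a local minimum. So there is $q_j\in\Omega_j$ with $v(q_j)<0$ and $|q_j-r_j|<1/j$. Let $U_j$ be the component of $\Omega_j\cap\{v<0\}$ containing $q_j$.

The minimum of $v$ on $\overline{U_j}$ is negative, and by (U) it is attained on $\partial U_j$. A point of $\partial U_j$ with $v<0$ lies neither in $\Omega_j$ nor on any of the graphs. It therefore satisfies $|x|=\rho$. After a reflection if necessary, $\overline{U_j}$ meets the line $x=\rho$ for all $j$ in an infinite set $J$. For large $j\in J$, the connected open set $U_j$ contains a path $\gamma_j$ from $\{x<\rho/5\}$ to $\{x>4\rho/5\}$.

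Put $\varphi(x,y)=y-\alpha(x)$ and $\epsilon_j=\sup_{i\ge j-1}\|\alpha_i-\alpha\|_\infty$. If $j,k\in J$ and $k>j+1$, then $\gamma_j$ lies strictly above the graph of $\alpha_{j+1}$, and $\gamma_k$ lies strictly below it. Both paths and this graph lie in the band $\{|\varphi|\le\epsilon_j\}$.

*Step 4. Normals to the limit graph.* Choose points $t_1\in(\rho/5,\rho/2)$ and $t_2\in(\rho/2,4\rho/5)$ at which $\alpha$ is differentiable. Let $\nu_i$ be the upward unit normal to its graph at $t_i$. Fix $\sigma\in(0,\kappa/3]$ so small that $[t_i-\sigma,t_i+\sigma]$ stays in the corresponding open interval and
$$|\alpha(t_i+h)-\alpha(t_i)-\alpha'(t_i)h|\le\kappa|h|/2\qquad(|h|\le\sigma).$$
From now on, restrict all $\pm\nu_i$-paths to $[0,\sigma]$. Such a path starting on the line $x=t_i$ stays in the strip $|x-t_i|\le\sigma$. Between its endpoints, $\varphi$ increases by at least $\kappa\sigma/2$ for $\nu_i$, and decreases by at least $\kappa\sigma/2$ for $-\nu_i$.

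Fix $j,k$ as in Step 3 with $\epsilon_j<\kappa\sigma/4$. If the starting point lies in the band, a $\nu_i$-path ends above the band and a $(-\nu_i)$-path ends below it.

A path joining the top and bottom of a rectangle meets every path in it joining the other two sides. In the coordinates $(x,\varphi)$, this gives:

(X) Every path in the strip $|x-t_i|\le\sigma$ from below the band to above it meets both $\gamma_j$ and $\gamma_k$.

Suppose that $\nu_i\in D$. Take a $\nu_i$-path in $\{v\ge0\}$ from $(t_i,\alpha_{j+1}(t_i))$. Join its initial point to a point below the band by a vertical segment. Neither piece meets $\gamma_j$, contrary to (X). The same argument with $\gamma_k$ excludes $-\nu_i\in D$. Hence $\pm\nu_i\notin D$.

In the second case of Step 1, this gives $\pm\nu_i\in Q$, contrary to the definition of that case. So $v=u-c$, $D=Q$ and $\pm\nu_i\in P$.

*Step 5. A local maximum.* Choose a point of $\gamma_k$ on the line $x=t_i$. Since $\alpha(0)=0$, its distance from $r=0$ is at most
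$$\sqrt{\rho^2+(\rho/\kappa)^2}+\epsilon_j\le\sqrt2\,\kappa/6+\kappa/12<\kappa/3.$$
By (M1) and Lemma 2.5(a), there are a $\nu_i$-path and a $(-\nu_i)$-path from this point in $K_c$. By (X), their union $\omega_i$ meets $\gamma_j$ and $\gamma_k$.

Suitable pieces of $\gamma_j,\omega_2,\gamma_k,\omega_1$ now form a closed path in $K_c$. In the coordinates $(x-\rho/2,\ y-\alpha_{j+1}(x))$, these pieces lie in the upper, right, lower and left open half-planes, respectively. The closed path therefore has winding number $\pm1$ about $q=(\rho/2,\alpha_{j+1}(\rho/2))$. So $q$ lies in a bounded component $W$ of its complement.

We have $u\le c$ on $\partial W$ and $u(q)\ge c$. Thus the maximum of $u$ on $\overline W$ is attained in $W$. This contradicts (U) and proves the claim. $\square$

The next example shows that the curves in Theorem 3.1 are needed, and that the theorem applies where the earlier results do not.

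**Example 3.2** Let $E\subset R$ be the 1-periodic extension of the Smith–Volterra–Cantor set. Every neighborhood of a point of $E$ meets $E$ in positive measure and contains gaps of both even and odd generation. Put $u=0$ on $E\times R$. For $x$ in a gap $(a,b)$, put
$$u(x,y)=\begin{cases}(x-a)(b-x)(y-a)&\text{if the gap is even},\\(x-a)(b-x)(b-y)&\text{if the gap is odd.}\end{cases}$$
This function is continuous. Over the gaps $\partial u/\partial y\ne0$, and $u$ takes both signs near each point of $E\times R$. So (U) holds.

The Fréchet normals to $K_0$ are horizontal on $E\times R$ and vertical elsewhere. Hence all limiting normals lie on the two axes. Also $u\ge0$ on the diagonal. By Lemma 2.2, $\mathcal E(u)$ contains $\{(x,x):x\in E\}$, which has infinite length.

Now fix $x_0\in E$ and $y\ne x_0$. As $x$ crosses a small even gap near $x_0$, the direction of $\nabla u(x,y)$ sweeps the open upper half-circle. An odd gap gives the lower half-circle. The left side of (1) is therefore $R^2$ at these points, and by closedness at all points of $E\times R$. So regularity fails on $E\times R$, and the enlarged cone puts no restriction on $w$ there.

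The translation condition fails there too. By Steinhaus's theorem, every sufficiently small translate of a portion of $E$ meets that portion. Nevertheless, Theorem 3.1 shows that almost every point of $E\times R$ is nonexceptional. At such a value, every local solution satisfying (H1)–(H4) has a weight on one of the axes.

**Remark 3.3** Local maxima cannot be allowed in Theorem 3.1. The utility $-\operatorname{dist}(x,E)e^y$ defines a closed preference. For $r\in E\times R$ we have $\overline{\mathcal L}[r]=R^2$, which has no unit normal.

## 4 The case of three or more objectives

In $R^3$ a closed path encloses no region, and the last step of the preceding proof is unavailable. The conclusion can then fail almost everywhere.

**Theorem 4.1** *Let $m\ge3$.*

(a) *There is a function $u$ satisfying (U) such that $R^m\setminus\mathcal E(u)$ has Hausdorff dimension $m-1$. Outside a set of this dimension, the failure occurs for the linear problem of Lemma 2.2 with $V=\{r:r_2=0\}$.*

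(b) *For every $u$ satisfying (U), the set $R^m\setminus\mathcal E(u)$ has Hausdorff dimension at least $m-1$.*

We first construct a planar sign pattern, and then show how to insert it into a given function.

**Lemma 4.2** *Let $A=J\times J'$ be a closed square, and let $E\subset\operatorname{int}J'$ be nonempty, compact and nowhere dense. There is a continuous $f:R^2\to[-1,1]$ such that*

(a) *$\{f=0\}$ is the union of $J\times E$ and countably many segments;*

(b) *every neighborhood of a zero of $f$ contains points of $A$ with $f>0$ and points of $A$ with $f<0$;*

(c) *every limiting normal $(w_1,w_2)$ to $\{f\le0\}$ satisfies $|w_1|=|w_2|$.*

**Proof.** In the open set $\operatorname{int}A\setminus(J\times E)$, choose a countable set whose accumulation points are exactly the points of $J\times E$. Around its points, place pairwise disjoint closed diamonds
$$D_i=\{|x-x_i|+|y-y_i|\le\rho_i\}$$
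in the same open set, with $\rho_i\to0$. Each diamond has a neighborhood that meets no other. The set $Z=(J\times E)\cup\bigcup_i\partial D_i$ is closed. Put $f=\min\{1,\operatorname{dist}(\cdot,Z)\}$ inside the diamonds, and $f=-\min\{1,\operatorname{dist}(\cdot,Z)\}$ elsewhere. Then (a) and (b) hold.

The set $\{f\le0\}$ is the complement of the open diamonds. At a point of $\partial D_i$, its Fréchet normals are orthogonal to an edge, or are zero at a vertex.

Let $q\in J\times E$. The horizontal line through $q$ lies in $\{f\le0\}$. Every open vertical segment with endpoint $q$ also meets $\{f\le0\}$. Otherwise, by connectedness, it would lie in one diamond, and that diamond would contain $q$. Hence the Fréchet normal cone at $q$ is $\{0\}$. Taking limits gives (c). $\square$

Call a function *increasing at $q\in R^3$* if it is strictly increasing in $z$ on some vertical segment centered at $q$. Let $T=A_0\times I$ be a closed box with square base, whose sides are parallel to the axes and have length at most 1. Let $[z_-,z_+]$ be the middle half of $I$. We call $T$ *admissible* for a continuous function $u$ if $u$ is strictly increasing in $z$ on $T$ and
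$$\max_{A_0}u(\cdot,\cdot,z_-)<\min_{A_0}u(\cdot,\cdot,z_+).\tag{6}$$

**Lemma 4.3** *Let $T$ be admissible for $u$, and let $2<s\le3$ and $\eta>0$. There are a closed box $T'=A\times I'\subset\operatorname{int}T$, a set $E$ and a function $f$ as in Lemma 4.2, a number $c_T$, and a continuous function $\tilde u$ on $T$ with the following properties. Here*
$$Z_T=T'\cap\{f(x,y)=0\},\qquad X_T=\operatorname{int}T'\cap\{y\in E\}.$$

(a) *$\tilde u=u$ near $\partial T$, and $\tilde u(T)\subset u(T)$.*

(b) *On $T'$, the function $\tilde u-c_T$ has the same sign as $f(x,y)$.*

(c) *$\tilde u$ is increasing at every point of $\operatorname{int}T\setminus Z_T$.*

(d) *$T\setminus X_T$ is covered by cubes with sides $\ell_i\le1$ such that $\sum_i\ell_i^s<\eta$.*

**Proof.** A slab of $T$ of width $\ell\le1$, parallel to a face, is covered by at most $4\ell^{-2}$ cubes of side $\ell$. These contribute at most $4\ell^{s-2}$ to the sum in (d).

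Choose $T'$ with square base $A=J\times J'$ and with $I'\supset[z_-,z_+]$, leaving six sufficiently thin margins. Obtain $E$ from $J'$ by deleting open intervals around its endpoints and its rational points. Choose their lengths $l_i$ so that $\sum_il_i^{s-2}$ is sufficiently small. Then $E$ is nonempty, compact and nowhere dense, and (d) holds.

Choose $c_T$ and $\epsilon>0$ so that $[c_T-2\epsilon,c_T+2\epsilon]$ lies between the two sides of (6). Let $\zeta$ be the increasing affine map of $I$ onto $[-1/2,1/2]$, and put
$$v(x,y,z)=c_T+\epsilon\big(f(x,y)+|f(x,y)|\zeta(z)\big).$$
Then $v-c_T$ has the sign of $f$. The function $v$ is nondecreasing in $z$, and strictly increasing where $f\ne0$. Moreover, $u<v$ for $z\le z_-$ and $u>v$ for $z\ge z_+$.

Take a continuous cutoff $\chi=\chi_1(x,y)\chi_2(z)$, with factors in $[0,1]$, that has compact support in $\operatorname{int}T$ and equals 1 exactly on $T'$. Let $\chi_2$ be nondecreasing below $I'$ and nonincreasing above $I'$. Put $\tilde u=(1-\chi)u+\chi v$. Then (a) and (b) hold.

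On a vertical line, for $z<z'$,
$$\begin{aligned}\tilde u(z')-\tilde u(z)={}&(1-\chi(z'))(u(z')-u(z))+\chi(z')(v(z')-v(z))\\&+(\chi(z)-\chi(z'))(u(z)-v(z)).\end{aligned}$$
The endpoints of $I'$ cut $I$ into three closed intervals. If $z$ and $z'$ lie in the same one, all three terms are nonnegative. The first is positive if $\chi(z')<1$. The third is positive if $\chi(z)<\chi(z')=1$. The second is positive if $\chi(z)=\chi(z')=1$ and $f\ne0$. This proves (c). $\square$

**Proof of Theorem 4.1.** In Steps 1–3 we take $m=3$.

*Step 1. The induction.* We construct continuous functions $u_k$ on $R^3$, decreasing open sets $\Omega_k$, and families $\mathcal T_k$ of boxes. The function $u_k$ will be increasing at every point of $\Omega_k$. The boxes of $\mathcal T_k$ will have disjoint interiors and union $\Omega_k$, and the family will be locally finite in $\Omega_k$.

Start with $u_1=z$ and $\Omega_1=R^3$. To obtain $u_{k+1}$, apply Lemma 4.3 to $u_k$ in each $T\in\mathcal T_k$, with $s=2+1/k$ and numbers $\eta_T$ whose sum is at most $1/k$. Leave $u_k$ unchanged outside $\Omega_k$, and put
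$$\Omega_{k+1}=\Omega_k\setminus\bigcup_{T\in\mathcal T_k}Z_T.$$

We shall choose $\mathcal T_k$ so that
$$|u_{k+1}-u_k|\le2^{-k}|u_{j+1}-c_T|\quad\text{on }T',\qquad\text{for all }j<k\text{ and }T\in\mathcal T_j.\tag{7}$$
Since $\sum_{k\ge2}2^{-k}=1/2$, this preserves each sign pattern in Lemma 4.3(b) at all later stages and in the limit.

Suppose that $u_k$ and $\Omega_k$ have been constructed. The function $u_k$ has no local extremum in $\Omega_k$. Every other point lies in an earlier $Z_T$, where the sign pattern and Lemma 4.2(b) exclude an extremum. By compactness there is $\delta_k\in(0,1)$ such that, for $|q|\le k$,
$$\min_{q+B/k}u_k<u_k(q)-2\delta_k,\qquad\max_{q+B/k}u_k>u_k(q)+2\delta_k.\tag{8}$$
We also require
$$|u_{k+1}-u_k|\le2^{-k}\min\{\delta_1,\dots,\delta_k\}.\tag{9}$$

Take a Whitney decomposition of $\Omega_k$ into closed cubes of side at most 1, each with diameter at most its distance from the complement. For $k=1$, use the unit grid. Each cube meets finitely many earlier boxes $T$ and misses their sets $Z_T$. So the right sides of (7) and (9) have a positive lower bound on the cube, wherever they apply. Divide it into finitely many cubes on which the oscillation of $u_k$ is below this bound.

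On each new cube, $u_k(x,y,z_+)-u_k(x,y,z_-)$ has a positive minimum. By uniform continuity, cutting the base into sufficiently small squares produces finitely many admissible columns. These columns form $\mathcal T_k$.

Lemma 4.3(a) now gives (7) and (9). It also gives continuity of $u_{k+1}$ on $\partial\Omega_k$, because the diameters of the boxes tend to zero there. By local finiteness and Lemma 4.3(a),(c), the function $u_{k+1}$ is continuous in $\Omega_k$, the set $\Omega_{k+1}$ is open, and $u_{k+1}$ is increasing at each of its points. This completes the induction.

*Step 2. The limit.* By (9), $u_k$ converges uniformly to a continuous function $u$ with $|u-u_k|\le\delta_k$. By (8), $u$ has no local extrema. So (U) holds.

Let $r\in X_T$ for one of the boxes, and let $f$ be the pattern of that box. By (7), $u-c_T$ has the sign of $f$ on $T'$. Thus $u=c_T$ near $r$ on the plane $r+V$, where $V=\{y=0\}$. Also, $K_{c_T}$ coincides near $r$ with $\{f\le0\}\times R$. Lemma 4.2(c) gives
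$$N_{K_{c_T}}(r)\subset\{(w_1,w_2,0):|w_1|=|w_2|\}.$$
This cone meets $V^\perp$ only at $0$. By Lemma 2.2, the union $X$ of all the sets $X_T$ is contained in $\mathcal E(u)$.

*Step 3. The complement.* By Lemma 4.2(a), the union $Y$ of all the sets $Z_T\setminus X_T$ lies in countably many planes. A point outside $X\cup Y$ belongs to every $\Omega_k$. Hence, for each $k$,
$$R^3\setminus(X\cup Y)\subset\bigcup_{T\in\mathcal T_k}(T\setminus X_T).$$
The right side is covered by cubes with sides $\ell_i\le1$ and $\sum_i\ell_i^{2+1/k}\le1/k$. So the left side has zero $s$-dimensional Hausdorff measure for every $s>2$. Therefore $\dim_H(R^3\setminus X)\le2$.

*Step 4. Higher dimensions and the lower bound.* For $m>3$, let $u$ depend only on the first three coordinates. The argument of Step 2 shows that $X\times R^{m-3}\subset\mathcal E(u)$. The complement of this product has dimension at most $m-1$. It remains to prove (b), which also gives equality in (a).

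Let $u$ satisfy (U), and choose $q,q'$ with $u(q)<u(q')$. On every small translate of the segment $[q,q']$, the function $u$ takes uncountably many values. By Lemma 2.6, each such translate contains a nonexceptional point. The orthogonal projection of $R^m\setminus\mathcal E(u)$ along $q'-q$ therefore contains an $(m-1)$-dimensional ball. This proves (b). $\square$

The solutions in Theorem 4.1(a) are indifferent to all nearby feasible processes. Some ties of this kind are unavoidable. Call a local solution $\pi_*$ *strict* if $u(G(\pi))>u(G(\pi_*))$ for all $\pi\in S$ near $\pi_*$ with $G(\pi)\ne G(\pi_*)$.

**Proposition 4.4** *Assume (U), with any $m$. The points $r$ for which Definition 2.1 is satisfied by a strict local solution form a Lebesgue null set.*

**Proof.** Let $r$ be such a point and put $c=u(r)$. Only countably many $c$ occur. By the Lebesgue density theorem, it suffices to show that $r$ is not a density point of $K_c$.

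The proof of Lemma 2.6 gives (M1) and (M2) with $\Psi=G$ and $Q\ne\emptyset$. By mobility, there are $\pi_i\to\pi_*$ with $G(\pi_i)\ne r$. If $r$ were a density point, then
$$\Delta_i:=\operatorname{dist}(G(\pi_i),K_c)=o(|G(\pi_i)-r|).$$
Lemma 2.5(b) would give $\pi_i'\to\pi_*$ with $G(\pi_i')\in K_c$ and $|G(\pi_i')-G(\pi_i)|\le2\Delta_i/\kappa$. For large $i$ we would have $G(\pi_i')\ne r$, contrary to strictness. $\square$

We close by showing that smoothness of the utility does not restore Theorem 3.1 in $R^3$.

**Example 4.5** In Lemma 4.2, take $E$ of positive measure. Every open set is the positivity set of a nonnegative $C^\infty$ function. So there is a $C^\infty$ function $f_0$ with the same sign as $f$ at every point. Put
$$u(x,y,z)=f_0(x,y)e^z.$$
Where $f_0\ne0$ we have $\partial u/\partial z\ne0$, and near every zero $u$ takes both signs. Thus (U) holds. As in Step 2 above, $\operatorname{int}J\times E\times R\subset\mathcal E(u)$. Hence a $C^\infty$ utility without local extrema can have an exceptional set of infinite volume.
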